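# Identifying Linear Stochastic Dynamics from Pooled Moments of Degree Three

Claude

*Autonomous unpublished manuscript*

## Abstract

When sampling times are lost, an evolving population is seen only through the time average of its distribution. Zhao proved that, for a linear Gaussian stochastic differential equation (SDE) in dimension $d$, the moments of this pooled law up to degree $4d-1$ determine almost every drift and diffusion locally. We give a shorter proof of a stronger statement: degree three suffices in every dimension, with exactly one moment for each unknown parameter. Both the degree and the number of moments are optimal. The proof examines a population whose mean decays while its covariance stays fixed. Over a long horizon, the rank condition reduces to a single diagonally dominant linear system.

## 1 Introduction

In single-cell assays and ecological surveys, each individual may be measured only once, at an unknown stage of the process under study. The data then come from a mixture of the population laws at different times, and any inference about the dynamics depends on what this mixture retains.

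Zhao [8, Theorem 2.5] answered the local form of this question for linear SDEs with a known Gaussian initial law and a uniform sampling time. For almost every parameter, pooled moments of degree at most $4d-1$ separate nearby models. The main task is to find one parameter at which the moment Jacobian has full rank, and the length of the proof depends on which parameter is chosen. This note asks: *is there a parameter at which full rank can be read off from the first three moments?*

**Related work** Earlier results can be grouped by what they assume about the sampling times.

*Temporal-snapshot results.* Guan et al. [2] study when marginals at known times identify a linear SDE. Yu and Li [7] treat nonlinear SDEs with generic initial densities. Both use time labels, which are unavailable here.

*Static population results.* Recke and Hansen [6] consider stationary linear SDEs driven by non-Gaussian Lévy noise with diagonal cumulants. For connected interaction graphs, they identify the drift generically, up to scale, from the covariance and one higher cumulant. They do so by reading higher-order Lyapunov equations as linear equations in the drift. We use the same viewpoint: the left side of (A.4) below consists of entries of their third-order Lyapunov operator. Our tensor comes from a decaying mean, and none of their results is needed.

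*Missing-time results.* Huang and Schneider [4] use moments and tensor decomposition to learn Markov and hidden Markov models from unordered data. The closest work is [8], which contains the only earlier proof of the theorem that we know. It verifies the rank condition at a noise-free model supported on the curve $(t,t^2/2!,\dots,t^d/d!)$, using test polynomials adapted to that curve. We keep its outer reduction: extend the moments analytically to all symmetric diffusion matrices, normalize time and the origin, and check the rank at one point. We replace the rank verification.

**Contributions**

(i) We give a self-contained proof of Zhao's theorem. One short calculation covers all dimensions and all initial covariances (Appendix A).

(ii) The same calculation lowers the degree from $4d-1$ to $3$ and uses the smallest possible number of moments (Theorem 2.3 and Remark 2.4).

## 2 Pooled moments and parameter identifiability

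Section 2.1 recalls the model of [8]. Section 2.2 selects the moments, states the theorem, and outlines its proof.

### 2.1 Observation model

The state $X_t\in\mathbb R^d$, $d\ge1$, solves

$$dX_t=(AX_t+b)\,dt+\Sigma\,dW_t,\qquad D=\Sigma\Sigma^\top,$$

where $W$ is a standard Brownian motion independent of $X_0$. Write $\mathbb S^d$ for the real symmetric $d\times d$ matrices and $\mathbb S^d_{++}$ for the positive definite ones. The unknown $\theta=(A,b,D)$ belongs to

$$\Theta_d=\mathbb R^{d\times d}\times\mathbb R^d\times\mathbb S^d_{++}.$$

This is an open subset of the vector space $\mathcal E_d=\mathbb R^{d\times d}\times\mathbb R^d\times\mathbb S^d$, which has dimension $p_d=d^2+d+d(d+1)/2$.

**Assumption 2.1** (Observation model). *The initial law $X_0\sim\mathcal N(m_0,C_0)$, with $C_0\succeq0$, and the horizon $t_{\max}>0$ are fixed and known. One observes $Y=X_T$, where $T\sim U(0,t_{\max})$ is hidden and independent of the process.*

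At time $t$ the state is Gaussian, with mean $m(t)$ and covariance $C(t)$ given by

$$\dot m=Am+b,\qquad \dot C=AC+CA^\top+D,\qquad m(0)=m_0,\quad C(0)=C_0. \tag{2.1}$$

The law of $Y$ is the pooled law

$$G(\theta)=\frac1{t_{\max}}\int_0^{t_{\max}}\mathcal N\big(m(t),C(t)\big)\,dt.$$

### 2.2 Local identifiability from cubic moments

Let $\langle h\rangle_\tau=\tau^{-1}\int_0^\tau h(t)\,dt$. For $\tau>0$, define $F_\tau(\theta)$ to be the vector with entries

$$\begin{aligned}
&\langle m_i\rangle_\tau, && 1\le i\le d,\\
&\langle m_im_j+C_{ij}\rangle_\tau, && 1\le i\le j\le d,\\
&\langle m_i^2m_j+2m_iC_{ij}+m_jC_{ii}\rangle_\tau, && 1\le i,j\le d.
\end{aligned}\tag{2.2}$$

For $\theta\in\Theta_d$ and $\tau=t_{\max}$, conditioning on $T$ shows that these are the pooled moments

$$\mathbb E[Y_i],\qquad \mathbb E[Y_iY_j],\qquad \mathbb E[Y_i^2Y_j].$$

Equations (2.1) and (2.2) make sense for every symmetric $D$, so $F_\tau$ is defined on all of $\mathcal E_d$. It has exactly $p_d$ entries, and its Jacobian $J_\tau(\theta)$ is therefore square.

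**Lemma 2.2** (Analyticity and time scaling). *Each $F_\tau$ is real-analytic on $\mathcal E_d$, and $F_\tau(s\theta)=F_{s\tau}(\theta)$ for all $s>0$.*

Appendix A.1 gives the proof.

**Theorem 2.3** (Local identifiability from moments of degree three). *Under Assumption 2.1, Lebesgue-almost every $\theta\in\Theta_d$ has a neighborhood $U_\theta\subset\Theta_d$ on which $F_{t_{\max}}$ is injective. Thus pooled moments of degree at most three determine the parameter within $U_\theta$, and*

$$\theta',\theta''\in U_\theta,\quad G(\theta')=G(\theta'')\quad\Longrightarrow\quad\theta'=\theta''.$$

Since $3\le4d-1$ for every $d\ge1$, this contains [8, Theorem 2.5].

**Idea of the proof** By Lemma 2.2, it is enough to find one parameter and one horizon at which the Jacobian is invertible. We choose a model with constant covariance and mean $m_i(t)=w_ie^{-\lambda_it}$. Over a long horizon, the first two pooled moments detect any change in the equilibrium mean or covariance. The remaining perturbations are described by a change $B$ of the drift matrix, which the cubic moments see through the numbers

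$$S_{ijk}=\int_0^\infty m_im_jm_k\,dt=\frac{w_iw_jw_k}{\lambda_i+\lambda_j+\lambda_k}.$$

If $\lambda_i=w_i^3$ and the $w_i$ are widely separated, then $S_{iii}=1/3$ and all other entries are small. The equation supplied by $\mathbb E[Y_i^2Y_j]$ is then dominated by the single unknown $B_{ji}$. Appendices A.2–A.4 give the details.

**Remark 2.4** (Optimality). *By invariance of domain [1], no continuous map from a nonempty open subset of $\mathbb R^p$ to $\mathbb R^q$ is injective when $q<p$. Pooled moments are continuous in $\theta$, so fewer than $p_d$ of them cannot separate the parameters of any nonempty open set. Only $p_d-d^2$ moments have degree one or two. Neither the number of moments nor the degree in Theorem 2.3 can therefore be reduced.*

## 3 Discussion

The simplification comes from the choice of base point. The proof in [8] expands Gaussian expectations of general polynomials at zero covariance. It then constructs three families of test polynomials, tracks their degrees, and recovers the diffusion perturbation from successive Taylor coefficients. Finally, it perturbs and transforms the degenerate initial covariance to reach the prescribed one.

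None of these steps is needed here. The drift is diagonal, so the linearized equations are scalar, and the covariance equals the prescribed $C_0$ throughout. What remains is one limit of time averages and one inequality.

As in [8], the conclusion is local and allows a null set of exceptions. The base point serves only to show that a determinant is not identically zero, so it gives no estimate of conditioning at other parameters. We do not address global identifiability, for which [8, Proposition 2.6] gives a separate conditional criterion.

## A Proofs for Section 2

### A.1 Analyticity and time scaling

*Proof of Lemma 2.2.* The solutions of (2.1) are

$$m(t)=e^{At}m_0+\int_0^te^{Ar}b\,dr,\qquad C(t)=e^{At}C_0e^{A^\top t}+\int_0^te^{Ar}De^{A^\top r}\,dr.$$

The exponential series converge uniformly for $t\in[0,\tau]$ and bounded complex $\theta$. Hence $F_\tau$ is a locally uniform limit of polynomials in complex $\theta$, and is analytic. Replacing $\theta$ by $s\theta$ in (2.1) gives the solutions $m(st)$ and $C(st)$, which proves the scaling identity. □

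### A.2 Reduction to one nonzero determinant

*Proof of Theorem 2.3.* We may choose $m_0$ freely. Indeed, translating the state by $c$ replaces $m_0$ by $m_0+c$ and $(A,b,D)$ by $(A,b-Ac,D)$, an invertible linear change that preserves $\Theta_d$. Each listed moment changes by an affine combination of moments of lower degree, all of which are also listed. This change of moments is invertible, so the theorem for $m_0+c$ is equivalent to the theorem for $m_0$.

It now suffices to find $\theta^*\in\mathcal E_d$ and $\tau>0$ with

$$\det J_\tau(\theta^*)\ne0. \tag{A.1}$$

For $s=\tau/t_{\max}$, Lemma 2.2 gives $sJ_{t_{\max}}(s\theta^*)=J_\tau(\theta^*)$, so (A.1) implies that $\det J_{t_{\max}}$ is not identically zero on $\mathcal E_d$. A real-analytic function on $\mathbb R^p$ that is not identically zero has a Lebesgue-null zero set [5]. At every point of $\Theta_d$ outside this set, the inverse function theorem supplies $U_\theta$. Note that $\theta^*$ need not belong to $\Theta_d$.

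### A.3 The Jacobian over a long horizon

**The base point** Set

$$R=10d,\qquad w_i=R^i,\qquad \lambda_i=w_i^3,\qquad \Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d).$$

Take $m_0=w$ and $\theta^*=(-\Lambda,\ 0,\ \Lambda C_0+C_0\Lambda)$. Then (2.1) gives

$$m_i(t)=w_ie^{-\lambda_it},\qquad C(t)\equiv C_0.$$

**The linearized equations** Let $u(t)$ and $V(t)$ be the derivatives of $m(t)$ and $C(t)$ at $\theta^*$ in a direction $(B,\beta,\Delta)\in\mathcal E_d$. Put $E=BC_0+C_0B^\top+\Delta$. Differentiating (2.1) gives $u(0)=0$, $V(0)=0$, and

$$\dot u_i=-\lambda_iu_i+(Bm)_i+\beta_i,\qquad \dot V_{ij}=-(\lambda_i+\lambda_j)V_{ij}+E_{ij}. \tag{A.2}$$

These are stable scalar equations, and $m(t)\to0$. Hence $u$ and $V$ are bounded, with $u_i(t)\to\beta_i/\lambda_i$ and $V_{ij}(t)\to E_{ij}/(\lambda_i+\lambda_j)$ as $t\to\infty$.

**The limit** Write $g_{ij}=2m_im_ju_i+m_i^2u_j$ for the derivative of $m_i^2m_j$ in the same direction. By (2.2), the Jacobian $J_\tau(\theta^*)$ sends $(B,\beta,\Delta)$ to the vector with entries

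$$\begin{aligned}
&\langle u_i\rangle_\tau,\\
&\langle m_iu_j+m_ju_i+V_{ij}\rangle_\tau,\\
&\langle g_{ij}+2m_iV_{ij}+m_jV_{ii}\rangle_\tau+2(C_0)_{ij}\langle u_i\rangle_\tau+(C_0)_{ii}\langle u_j\rangle_\tau.
\end{aligned}$$

Use the first group of rows to remove the last two terms from the third group, and then multiply the third group by $\tau$. The resulting matrix $L_\tau$ has determinant $\tau^{d^2}\det J_\tau(\theta^*)$. Each term left in the third group is a bounded function times a coordinate of $m$, so it is integrable on $[0,\infty)$. As $\tau\to\infty$, the matrices $L_\tau$ therefore converge to the linear map $L$ that sends $(B,\beta,\Delta)$ to

$$\frac{\beta_i}{\lambda_i},\qquad \frac{E_{ij}}{\lambda_i+\lambda_j},\qquad \int_0^\infty\big(g_{ij}+2m_iV_{ij}+m_jV_{ii}\big)\,dt. \tag{A.3}$$

If $L$ is injective, then $\det L_\tau\to\det L\ne0$, and (A.1) holds for all large $\tau$.

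### A.4 Injectivity of the limit

Suppose that all entries in (A.3) vanish. The first two groups give $\beta=0$ and $E=0$, so $V\equiv0$ by (A.2). The third group then gives $\int_0^\infty g_{ij}\,dt=0$. By (A.2) and the product rule,

$$\dot g_{ij}=-(2\lambda_i+\lambda_j)\,g_{ij}+2m_im_j(Bm)_i+m_i^2(Bm)_j.$$

Integrate over $[0,\infty)$. Since $g_{ij}$ vanishes at $0$, tends to $0$ at infinity, and has integral zero, we obtain for all $i,j$

$$\sum_{k=1}^d\big(2S_{ijk}B_{ik}+S_{iik}B_{jk}\big)=0,\qquad S_{ijk}=\int_0^\infty m_im_jm_k\,dt=\frac{w_iw_jw_k}{w_i^3+w_j^3+w_k^3}. \tag{A.4}$$

Here $S_{iii}=1/3$. If $i,j,k$ are not all equal and $n$ is the largest of them, the numerator is at most $R^{3n-1}$ and the denominator is at least $R^{3n}$. In that case $0<S_{ijk}\le1/R$.

We finish with the classical largest-entry argument for diagonally dominant systems (Levy–Desplanques; see [3]). Choose $i,j$ so that $M=|B_{ji}|$ is the largest absolute value of an entry of $B$. In the corresponding equation (A.4), the terms containing $S_{iii}$ sum to $B_{ji}/3$ if $j\ne i$, and to $B_{ji}$ if $j=i$. The other terms have total absolute value at most $3dM/R$. Hence

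$$\frac M3\le\frac{3dM}{R}=\frac{3M}{10},$$

which forces $M=0$. Thus $B=0$, and $\Delta=E-BC_0-C_0B^\top=0$. Together with $\beta=0$, this shows that $L$ is injective, which proves (A.1) and the theorem. □
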